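# A CONVERSE TO TIKHONOV'S COMPACTNESS PRINCIPLE FOR GALERKIN APPROXIMATIONS OF MAXIMAL MONOTONE INCLUSIONS, WITH APPLICATIONS TO CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what must be known about the solution of an inclusion $f\in Ax+N_\Omega(x)$ in order to recover it from finite dimensional Galerkin sections of the data. The space is separable, reflexive, strictly convex and smooth, with the Kadec-Klee property, and $A$ is maximal monotone with $\Omega\subseteq\operatorname{Int}(\operatorname{Dom}A)$. For an arbitrary set $V\subseteq\Omega$, we prove that some Galerkin method converges for all problems having a solution in $V$ if and only if $V$ is covered by countably many compact sets. Necessity holds for adaptive methods, for weak convergence, and already for positive symmetric nuclear operators. When the condition holds, regularization with a compact stabilizer and parameters fixed in advance converges strongly. For uniquely solvable problems we give two further characterizations, one for strong and one for weak convergence. It follows that all consistent convex programs over $\Omega$ with continuous objective can be solved by one Galerkin method exactly when $\Omega$ is boundedly compact.

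**Key words:** Maximal monotone inclusion, Galerkin method, regularization, a priori information, $\sigma$-compact set, convex optimization.

**2020 Mathematics Subject Classification:** Primary: 47J06, 65J20; Secondary: 47H05, 47A52, 90C25.

## 1. INTRODUCTION

Let $X$ be a real separable reflexive Banach space which is strictly convex, smooth and has the Kadec-Klee property. Let $\Omega\subseteq X$ be nonempty, closed and convex, with normal cone operator $N_\Omega$. For a maximal monotone operator $A:X\to2^{X^*}$ with $\Omega\subseteq\operatorname{Int}(\operatorname{Dom}A)$ and for $f\in X^*$, we study the problem

$$\text{Find } x\in\Omega \text{ such that } f\in Ax+N_\Omega(x). \tag{1}$$

Minimization of a continuous convex function $F$ over $\Omega$ is the case $A=\partial F$, $f=0$.

In computations, $\Omega$ is replaced by finite dimensional closed convex sets $\Omega_1\subseteq\Omega_2\subseteq\cdots$ whose union is dense in $\Omega$. Since (1) may be ill-posed, one also regularizes it, following Browder [4] and Cruceanu [5], by the normalized duality mapping $J$. This gives

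$$x^k=(A+N_{\Omega_k}+\alpha_kJ)^{-1}f,\qquad \alpha_k\to0. \tag{2}$$

Alber, Butnariu and Kassay [1] proved strong convergence of such schemes under Mosco type approximation of the data. They require a condition which links $\alpha_k$ to the quality of the approximation at the unknown solutions. They also proposed, in the Introduction and in Subsection 4.3 of [1], that convex minimization in a separable uniformly convex and smooth space can be reduced to finite dimensional problems whose solutions converge strongly. The result they invoke assumes that all solutions lie in $\bigcup_k\Omega_k$, which separability does not guarantee. Can an assumption of this kind be avoided by choosing the parameters and the sets adaptively, or by using a different algorithm? If not, what is the weakest assumption on the location of the solutions that suffices?

This paper answers both questions. By a *Galerkin method* we mean, roughly, any procedure each of whose iterates is determined by the restriction of the data to a finite dimensional subspace (see Subsection 2.1). The subspace may depend on the problem, and no computability or measurability is required. We call a set *small* if it is covered by countably many norm compact sets. For an arbitrary $V\subseteq\Omega$ we prove the following.

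- Some Galerkin method converges to a solution of every problem (1) having a solution in $V$ if and only if $V$ is small. The answer is the same for weak and for strong convergence (Theorem 4.1).
- Some Galerkin method converges strongly to the solution of every uniquely solvable problem (1) with solution in $V$ if and only if the set $V^e$ is small (Theorem 4.2). Here $V^e$ consists of the points $x\in V$ for which there are $z^k\in V$ with
$$\inf_k\|z^k-x\|>0\quad\text{and}\quad \frac{z^k-x}{\|z^k-x\|}\rightharpoonup0. \tag{3}$$
- Some Galerkin method converges weakly to the solution of every such problem if and only if $V$ is small or contains no sequence with
$$\|z^k\|\to\infty\quad\text{and}\quad z^k/\|z^k\|\rightharpoonup0 \tag{4}$$
(Theorem 4.3).

In each case necessity holds already for positive symmetric nuclear operators, that is, for convex quadratic minimization.

In particular, the finite dimensional reduction is impossible for the class of all consistent unconstrained problems whenever $\dim X=\infty$. On the other hand, the scheme (2) is optimal in the following sense. Suppose that any Galerkin method converges, even weakly, on all the quadratic problems having a solution in $V$. Then (2), with a sequence $\{\alpha_k\}$ fixed in advance, converges strongly for all problems (1) whose minimal norm solution is in $V$. A change of stabilizer extends this to all problems having some solution in $V$.

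That compactness is sufficient for regularization is the classical principle of Tikhonov [16] and Ivanov [7]. The convergence proofs in Section 2 adapt it to (1), along the lines of [1] and [10]. Our main contribution is the converse.

The earlier negative results known to us are of three kinds. Seidman [14] showed that least squares projection can diverge with exact data, and Spies and Temperini [15] showed that it can do so arbitrarily fast. These results concern one algorithm; sufficient conditions for the convergence of projection methods, with or without further regularization, are given in [6], [8] and [11]. Bakushinskii [2] showed that an ill-posed linear problem cannot be regularized in the worst case without knowledge of the noise level. His argument uses arbitrary perturbations, whereas sections are exact and can be refined at will.

Closest to our work, Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [3] proved that general invertible infinite linear systems cannot be solved in one limit by algorithms reading finitely many matrix entries at each step. That obstruction disappears for positive symmetric invertible operators, for which the Ritz method converges. To our knowledge, the admissible a priori sets $V$ have not been characterized before.

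The proof of necessity is in Section 3. As in [3], we wait until the method commits itself and then change data it has not read. The additional difficulty is that every intermediate problem, as well as the limit problem, must be monotone and have a solution in $V$, although $V$ has no closedness or regularity properties. We overcome it by building a countable tree of problems first and choosing the solution afterwards. The idea of extracting countably many compact sets from a strategy comes from Kechris's game for $\sigma$-bounded sets [9].

## 2. CONVERGENCE ANALYSIS FOR REGULARIZED GALERKIN METHODS

**2.1** A *problem* is a pair $P=(A,f)$ as in (1), and $S(P)$ is its solution set. We use three classical facts.

- A monotone operator is bounded near each interior point of its domain [12].
- The sum of two maximal monotone operators on $X$ is maximal monotone if the domain of one meets the interior of the domain of the other [13].
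- If $T$ is maximal monotone and $\alpha>0$, then $(T+\alpha J)^{-1}$ is single valued and defined on all of $X^*$ (see [13]).

In particular, $A+N_\Omega$ is maximal monotone and $S(P)$ is closed and convex.

The *section* of $P$ on a finite dimensional subspace $E\subseteq X$ consists of the functional $f|_E$ and the set $\{(x,g|_E):x\in E,\ g\in Ax\}$.

**Definition.** A *Galerkin method* on a class $\mathcal C$ of problems is a sequence of mappings $M_k:\mathcal C\to X$ with the following property. For every $k$, every $P\in\mathcal C$ and every $\varepsilon>0$ there is a finite dimensional subspace $E$ such that

$$\|M_k(P')-M_k(P)\|<\varepsilon \tag{5}$$

for all $P'\in\mathcal C$ having the same section on $E$ as $P$. The method *solves $\mathcal C$ weakly (strongly)* if, for every $P\in\mathcal C$, the sequence $\{M_k(P)\}$ converges weakly (strongly) to a point of $S(P)$.

The definition includes every deterministic algorithm which examines finitely many adaptively chosen sections before producing each iterate. One takes for $E$ the sum of the subspaces examined on input $P$.

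For $V\subseteq\Omega$, let $\mathcal P(V)$ be the class of problems with $S(P)\cap V\ne\emptyset$. Let $\mathcal P_1(V)$ be the subclass of those having exactly one solution.

We also need linear subclasses. Let $H=\ell^2$, and let $\mathcal H$ be the space of operators $B:X\to H$ of the form $Bx=(\langle b_n,x\rangle)_n$ with

$$|B|:=\Big(\sum_n\|b_n\|_*^2\Big)^{1/2}<\infty .$$

This is a separable Banach space of compact operators, and $\|B\|\le|B|$. For $u\in H$ and $w\in X^*$, the operator $u\otimes w:x\mapsto\langle w,x\rangle u$ satisfies $|u\otimes w|=\|u\|\|w\|_*$.

For $p=(B,y)\in\mathcal H\times H$ put $\|p\|=|B|+\|y\|$ and $P(p)=(B^*B,B^*y)$. The operator $B^*B$ is positive, symmetric and nuclear, and $P(p)$ is the problem

$$\text{Minimize } \tfrac12\|Bx\|^2-\langle y,Bx\rangle \text{ subject to } x\in\Omega. \tag{6}$$

We call $z$ a *root* of $p$ if $Bz=y$. We call $p$ *regular* if it has a root and $B$ is injective. Let $\mathcal L(V)$ consist of the problems $P(p)$ such that $\|p\|<1$ and $p$ has a root in $V$. Let $\mathcal L_1(V)$ consist of those for which, in addition, $p$ is regular. Then $\mathcal L(V)\subseteq\mathcal P(V)$ and $\mathcal L_1(V)\subseteq\mathcal P_1(V)$.

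**2.2** For the rest of this section fix any increasing sequence of nonempty, finite dimensional, closed convex sets $\Omega_k\subseteq\Omega$ whose union is dense in $\Omega$. Write $d_k=\operatorname{dist}(\cdot,\Omega_k)$. The second part of the next lemma is a form of Minty's lemma.

**Lemma.** *Let $P=(A,f)$ be a problem.*

*(i) For each $\bar x\in S(P)$ there are $r,L>0$ such that*

$$\langle g-f,z-y\rangle\le L(1+\|y\|)\|z-\bar x\| \tag{7}$$

*whenever $y\in\Omega$, $g\in Ay$ and $\|z-\bar x\|\le r$.*

*(ii) If $z\in\Omega$ and $\langle g-f,z-y\rangle\le0$ for all $y\in\bigcup_k\Omega_k$ and $g\in Ay$, then $z\in S(P)$.*

**Proof.** (i) Choose $r,K>0$ such that the closed ball of center $\bar x$ and radius $r$ lies in $\operatorname{Dom}A$ and $A-f$ is bounded by $K$ on it. Write $z=\bar x+tu$ with $\|u\|\le r$ and $t=\|z-\bar x\|/r$. Since $\bar x$ is a solution and $y\in\Omega$, monotonicity gives $\langle g-f,\bar x-y\rangle\le0$. For $g'\in A(\bar x+u)$ it also gives

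$$\langle g-f,\bar x+u-y\rangle\le\langle g'-f,\bar x+u-y\rangle\le K(\|\bar x\|+r+\|y\|).$$

Adding these inequalities with weights $1-t$ and $t$ yields (7).

(ii) Let $v\in\Omega$ and $w=(z+v)/2$. Take $y^k\in\Omega_k$ converging to $w$, and $g^k\in Ay^k$. By local boundedness and maximality, a subsequence of $\{g^k\}$ converges weakly to some $h\in Aw$. The hypothesis gives $\langle h-f,v-z\rangle\ge0$. Since $v-z=2(v-w)$, we obtain, for all $g\in Av$ and $\nu\in N_\Omega(v)$,

$$\langle g+\nu-f,v-z\rangle\ge\langle h-f,v-z\rangle\ge0 .$$

Maximality of $A+N_\Omega$ now implies $z\in S(P)$. $\square$

**2.3** Given numbers $\lambda_i\ge0$, define

$$\Theta(x)=\tfrac12\|x\|^2+\sum_{i=1}^\infty\lambda_id_i(x)^2\in[0,+\infty].$$

This function is weakly lower semicontinuous, coercive, and strictly convex on its domain. On $\Omega_k$ only the terms with $i<k$ can be nonzero. For $\alpha_k>0$ put

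$$x^k=\Big(A+N_{\Omega_k}+\alpha_k\,\partial\Big(\sum_{i<k}\lambda_id_i^2\Big)+\alpha_kJ\Big)^{-1}f. \tag{8}$$

When all $\lambda_i$ vanish, this is (2).

By the facts recalled in Subsection 2.1, $x^k$ is well defined. It is the unique point of $\Omega_k$ for which some $g^k\in Ax^k$ satisfies

$$\langle g^k-f,x^k-v\rangle\le\alpha_k\big(\Theta(v)-\Theta(x^k)\big),\qquad\forall v\in\Omega_k. \tag{9}$$

Thus $x^k$ depends only on the section of $P$ on the span of $\Omega_k$, and (8) is a Galerkin method.

**Theorem.** *Suppose that $\bar x$ minimizes $\Theta$ over $S(P)$ and $\Theta(\bar x)<\infty$. If $\alpha_k\to0$ and $d_k(\bar x)/\alpha_k\to0$, then the sequence (8) converges strongly to $\bar x$.*

**Proof.** Let $v^k$ be the point of $\Omega_k$ nearest to $\bar x$. We have $d_i(v^k)\le2d_i(\bar x)$ for $i<k$ and $d_i(v^k)=0$ for $i\ge k$. By dominated convergence, $\Theta(v^k)\to\Theta(\bar x)$. For large $k$, (9) and (7) give

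$$\Theta(x^k)\le\Theta(v^k)+L(1+\|x^k\|)\,d_k(\bar x)/\alpha_k .$$

Hence $\{x^k\}$ is bounded and $\limsup_k\Theta(x^k)\le\Theta(\bar x)$.

If $y\in\Omega_n$, $g\in Ay$ and $k\ge n$, then monotonicity and (9) imply

$$\langle g-f,x^k-y\rangle\le\alpha_k\Theta(y),$$

and the right hand side tends to zero. By Lemma 2.2(ii), every weak accumulation point $x$ of $\{x^k\}$ belongs to $S(P)$. It also satisfies $\Theta(x)\le\Theta(\bar x)$, so $x=\bar x$ by strict convexity.

Therefore $x^k\rightharpoonup\bar x$ and $\Theta(x^k)\to\Theta(\bar x)$. Both $\frac12\|\cdot\|^2$ and the series in $\Theta$ are weakly lower semicontinuous, so $\|x^k\|\to\|\bar x\|$. The Kadec-Klee property completes the proof. $\square$

**2.4** One choice of parameters serves an entire small set.

**Corollary.** *If $V\subseteq\Omega$ is small, there are $\{\alpha_k\}$ and $\{\lambda_i\}$, depending only on $V$ and $\{\Omega_k\}$, such that:*

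*(i) the method (8) solves $\mathcal P(V)$ strongly;*

*(ii) the sequence (2) converges strongly to the minimal norm solution of (1) whenever that solution belongs to $V$.*

**Proof.** Cover $V$ by compact sets $K_1\subseteq K_2\subseteq\cdots\subseteq\Omega$. By Dini's theorem there are $k_1<k_2<\cdots$ with $d_{k_i}\le4^{-i}$ on $K_i$. Put $\lambda_{k_i}=4^i$ and let the other $\lambda$'s be zero. Put $\alpha_k=2^{-i}$ for $k_i\le k<k_{i+1}$, and $\alpha_k=1$ for $k<k_1$.

Then $\Theta$ is finite on $V$. Moreover, $\Theta(x)<\infty$ implies $2^id_{k_i}(x)\to0$, and hence $d_k(x)/\alpha_k\to0$. If $S(P)$ meets $V$, then $\Theta$ attains a finite minimum on $S(P)$, and Theorem 2.3 gives (i). The same theorem with all $\lambda_i$ replaced by zero gives (ii). $\square$

**2.5** For uniquely solvable problems we use a second method, which combines Ivanov's quasi-solutions with a compact stabilizer.

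Let $V\subseteq\Omega$ be nonempty and let $\{z^i\}\subseteq V$ be dense in $V$. Let $K_1\subseteq K_2\subseteq\cdots$ be compact sets with $z^i\in K_i$. Choose finite sets $Y_k\subseteq V\cap K_k$ containing $z^1,\dots,z^k$ such that, for each $i\le k$, every point of $V\cap K_i$ is within $k^{-2}$ of $Y_k\cap K_i$. For $z\in Y_k$ put $\kappa(z)=\min\{i:z\in K_i\}$ and

$$\Gamma_k(z)=\sup\Big\{\frac{\max\{0,\langle g-f,z-y\rangle\}}{1+\|y\|}:\ y\in\Omega_k,\ g\in Ay\Big\}\in[0,+\infty].$$

Breaking ties by a fixed ordering of $Y_k$, define

$$x^k=\arg\min\{\Gamma_k(z)+\kappa(z)/k:\ z\in Y_k\}. \tag{10}$$

This is a Galerkin method, since it uses only the section on the span of $\Omega_k\cup Y_k$.

**Proposition.** *Let $P\in\mathcal P_1(V)$ have the solution $\bar x$, and let $\{x^k\}$ be given by (10).*

*(i) If $\bar x\notin V^e$ or $\bar x\in\bigcup_iK_i$, then $x^k\to\bar x$.*

*(ii) If $V$ contains no sequence satisfying (4), then $x^k\rightharpoonup\bar x$.*

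**Proof.** If $z^i$ is sufficiently close to $\bar x$ and $k\ge i$, then (7) and (10) give $\Gamma_k(x^k)\le L\|z^i-\bar x\|+i/k$. Hence $\Gamma_k(x^k)\to0$.

Consider a subsequence along which $\|x^k-\bar x\|\ge c>0$, and put $u^k=(x^k-\bar x)/\|x^k-\bar x\|$. The point $\bar x+cu^k$ lies on the segment $[\bar x,x^k]\subseteq\Omega$. For $y\in\bigcup_n\Omega_n$ and $g\in Ay$ we have $\langle g-f,\bar x-y\rangle\le0$. Together with $\Gamma_k(x^k)\to0$, this gives

$$\limsup_k\,\langle g-f,\bar x+cu^k-y\rangle\le0 .$$

By Lemma 2.2(ii), all weak accumulation points of $\{\bar x+cu^k\}$ are solutions. Since the solution is unique, $u^k\rightharpoonup0$ along every such subsequence.

If $\bar x\notin V^e$, no such subsequence can exist. If $\bar x\in K_i$, compare $x^k$ with a point of $Y_k\cap K_i$ within $k^{-2}$ of $\bar x$. For large $k$ this gives $\kappa(x^k)\le i+L/k$, so eventually $x^k\in K_i$. The unit vectors $u^k$ would then have a strongly convergent subsequence, contradicting $u^k\rightharpoonup0$. This proves (i).

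If $\|x^k\|\to\infty$ along a subsequence, then $x^k/\|x^k\|-u^k\to0$, so that subsequence satisfies (4). Under the hypothesis of (ii), $\{x^k\}$ is therefore bounded. Its weak accumulation points are solutions by Lemma 2.2(ii), and (ii) follows. $\square$

## 3. LINEAR PROBLEMS WITH PRESCRIBED SECTIONS

**3.1** In this section $X$ is infinite dimensional, and $E$ always denotes a finite dimensional subspace. For $p=(B,y)\in\mathcal H\times H$ define the closed affine subspace

$$[p]_E=\{(B',y'):\ B'|_E=B|_E,\ \ y'-y\perp B(E)\}.$$

If $p'\in[p]_E$, then $[p']_E=[p]_E$, and $P(p')$ has the same section on $E$ as $P(p)$. If $E\subseteq E'$, then $[p]_{E'}\subseteq[p]_E$.

For $a=(a_1,\dots,a_m)\in X^m$ put

$$R(p,a)=\sum_{l=1}^m\|Ba_l-y\|,\qquad \delta(a,E)=\min\Big\{\operatorname{dist}\Big(\sum_{l=1}^m t_la_l,E\Big):\max_l|t_l|=1\Big\}.$$

The residual $R$ is continuous in $p$. Since $B$ is compact, it is also weakly continuous in $a$ on bounded sets. The function $\delta(\cdot,E)$ is weakly sequentially lower semicontinuous, because $\operatorname{dist}(\cdot,E)$ is and the coefficients range over a compact set.

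The next lemma estimates the cost of creating roots without changing a section.

**Lemma.** *Let $p=(B,y)$.*

*(i) If $\delta(a,E)>0$, there is $p'\in[p]_E$ with $R(p',a)=0$ and $\|p'-p\|\le R(p,a)/\delta(a,E)$.*

*(ii) If $B$ is injective on $E$, $z\notin E$ and $\varepsilon>0$, there is a regular $p'\in[p]_E$ with root $z$ such that*

$$\|p'-p\|\le\frac{\|Bz-y\|}{\operatorname{dist}(z,E)}+\varepsilon. \tag{11}$$

**Proof.** (i) By the Hahn-Banach theorem there are $w_l\in X^*$ vanishing on $E$ such that $\langle w_l,a_l\rangle=1$, $\langle w_l,a_n\rangle=0$ for $n\ne l$, and $\|w_l\|_*\le1/\delta(a,E)$. Take

$$p'=\Big(B+\sum_l(y-Ba_l)\otimes w_l,\ y\Big).$$

(ii) Choose $y'$ arbitrarily close to $y$ such that $y'-y\perp B(E)$ and $y'\notin B(E)$. Choose $w$ vanishing on $E$ with $\langle w,z\rangle=1$ and $\|w\|_*=1/\operatorname{dist}(z,E)$. The operator $B_1=B+(y'-Bz)\otimes w$ agrees with $B$ on $E$ and maps $z$ to $y'$. It is therefore injective on $E_1=E+\mathbb Rz$.

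Let $\pi$ be a bounded linear projection of $X$ onto $E_1$, and let $\pi_N$ be the projection of $H$ onto its first $N$ coordinates. The operator

$$B_2=B_1\pi+\pi_NB_1(I-\pi)$$

has finite rank and agrees with $B_1$ on $E_1$. Moreover, $|B_2-B_1|\to0$ as $N\to\infty$.

Take unit functionals $\psi_n$ whose common kernel is $E_1$, and an orthonormal sequence $\{h_n\}$ orthogonal to the range of $B_2$. For $\eta>0$ put

$$B'=B_2+\eta\sum_{n\ge1}2^{-n}h_n\otimes\psi_n .$$

If $B'x=0$, then $x\in E_1$ and $B_1x=0$, so $x=0$. Thus $p'=(B',y')$ is regular, has the root $z$, and belongs to $[p]_E$. It satisfies (11) when $\|y'-y\|$ and $\eta$ are small and $N$ is large. $\square$

**3.2** We say that $x\in X$ is *accessible* from a set $\Sigma\subseteq X$ if, for every $B\in\mathcal H$, every $E$ with $x\notin E$ and every $\gamma>0$, there is $z\in\Sigma$ with

$$\|B(z-x)\|<\gamma\operatorname{dist}(z,E). \tag{12}$$

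All our necessity results rest on the following theorem.

**Theorem.** *Let $m\in\{1,2\}$, and let $V_1,\dots,V_m$ be bounded subsets of $X$, none of which is small. Let $\Sigma_j\subseteq X$, $j\ge1$. Assume that for each $j$ there is an index $l$ such that every point of the weak closure of $V_l$ is accessible from $\Sigma_j$. Suppose that a finite dimensional subspace $E_j(p)$ is assigned to each $j$ and each regular $p$ with $\|p\|<1$ and root in $\Sigma_j$.*

*Then there exist $a\in V_1\times\dots\times V_m$, a pair $p^\infty$ with $\|p^\infty\|<1$ and $R(p^\infty,a)=0$, and regular pairs $p^j$ with $\|p^j\|<1$ and root in $\Sigma_j$, such that*

$$p^\infty\in[p^j]_{E_j(p^j)},\qquad\forall j\ge1. \tag{13}$$

*If $m=1$, then $p^\infty$ can be taken regular.*

**Proof.** Let $Z$ be the product of the weak closures of the sets $V_l$. We give $Z$ the weak topology, in which it is compact and metrizable.

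*Step 1. Cells.* A *cell* is a triple $C=(p,E,\rho)$, where $p=(B,y)$, the operator $B$ is injective on $E$, and $\rho>0$. We also write $C$ for the set $\{p'\in[p]_E:\|p'-p\|<\rho\}$. Define

$$W(C)=\{a\in Z:\ \delta(a,E)>0\text{ and }R(p',a)=0\text{ for some }p'\in C\}.$$

This set is open in $Z$. Indeed, let $a\in W(C)$, let $p'$ be as in the definition, and let $a^n\to a$ in $Z$. Then $R(p',a^n)\to0$ and $\liminf_n\delta(a^n,E)>0$. Lemma 3.1(i) shows that $a^n\in W(C)$ for large $n$. We may therefore write

$$W(C)=\bigcup_{r\ge1}Q_r(C)$$

with compact sets $Q_r(C)\subseteq Z$.

*Step 2. A countable tree.* The only cell of level $0$ is $C_0=(0,\{0\},1)$, the open unit ball of $\mathcal H\times H$. Suppose that $C=(p,E,\rho)$ is a cell of level $j-1$. Fix a countable dense subset of $C$. A *subcell* of $C$ is a cell $D=(q,E,\tau)$ with $q$ in this subset, $\tau$ rational, and

$$0<\tau\le2^{-j},\qquad\|q-p\|+2\tau<\rho. \tag{14}$$

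There are countably many subcells, and every point of $C$ lies in subcells of arbitrarily small radius.

Fix a subcell $D$ and integers $r,i\ge1$. We claim that there is a finite set $\mathcal F(D,r,i)\subseteq D$ of regular pairs with roots in $\Sigma_j$ such that

$$\text{for each }a\in Q_r(D)\text{ some }p''\in\mathcal F(D,r,i)\text{ satisfies }R(p'',a)<4^{-i}. \tag{15}$$

To see this, let $a\in Q_r(D)$ and take $p'=(B',y')\in D$ with $R(p',a)=0$. One component $a_l$ is accessible from $\Sigma_j$, and $a_l\notin E$ because $\delta(a,E)>0$. Since $B'z-y'=B'(z-a_l)$, it follows from (12) and Lemma 3.1(ii) that $p'$ is a limit of regular pairs in $[p']_E$ with roots in $\Sigma_j$. One of them, say $p''$, lies in $D$ and satisfies $R(p'',a)<4^{-i}$. This inequality persists in a neighborhood of $a$ in $Z$. Compactness of $Q_r(D)$ proves the claim.

For each $p''\in\mathcal F(D,r,i)$ we declare

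$$\big(p'',\ E+E_j(p''),\ \tau\big) \tag{16}$$

to be a cell of level $j$. By (14), its closure is contained in $C$. By induction, every level contains only countably many cells.

Enumerate all the quadruples $(j,C,D,r)$ occurring in this construction. For each $i$, take the first $i$ quadruples and all the cells (16) arising from their sets $\mathcal F(D,r,i)$. Let $G_i$ be the sum of the subspaces of these cells. There are finitely many of them, so $G_i$ is finite dimensional.

*Step 3. Choice of the solution.* We find $a\in V_1\times\dots\times V_m$ such that

$$\delta(a,G_i)\ge2^{-i}\quad\text{for infinitely many } i. \tag{17}$$

Put $\theta_i=2^{-i/3}$. For any finite dimensional subspaces $G_i'$ and any infinite set $I$ of indices, the set

$$\{x:\operatorname{dist}(x,G_i')\le\theta_i\text{ for all sufficiently large }i\in I\}$$

is small. Indeed, fixing a bound for $\|x\|$ and the index from which the inequalities hold gives a closed, totally bounded set.

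Since $V_1$ is not small, there is $a_1\in V_1$ for which $I=\{i:\operatorname{dist}(a_1,G_i)>\theta_i\}$ is infinite. This proves (17) if $m=1$.

If $m=2$, there is likewise $a_2\in V_2$ such that $\operatorname{dist}(a_2,G_i+\mathbb Ra_1)>\theta_i$ for infinitely many $i\in I$. For such an $i$ and for $\Delta=\operatorname{dist}(t_1a_1+t_2a_2,G_i)$, we have

$$|t_2|\theta_i\le\Delta,\qquad|t_1|\theta_i\le\Delta+|t_2|\|a_2\|.$$

Hence $\delta(a,G_i)\ge\theta_i^2/(1+\|a_2\|)$, which exceeds $2^{-i}$ when $i$ is large. This proves (17).

*Step 4. Choice of a branch.* We construct cells $C_j$ of level $j$ such that $a\in W(C_j)$ and $\overline{C_j}\subseteq C_{j-1}$. We have $a\in W(C_0)$, since $R(0,a)=0$ and (17) gives $\delta(a,\{0\})>0$.

Suppose that $a\in W(C_{j-1})$. Take $p'\in C_{j-1}$ with $R(p',a)=0$, and a subcell $D=(q,E,\tau)$ containing $p'$. Then $a\in W(D)$, so $a\in Q_r(D)$ for some $r$. Choose an index $i$ satisfying the inequality in (17), so large that $2^{-i}<\tau$ and that $(j,C_{j-1},D,r)$ is among the first $i$ quadruples.

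By (15), there is $p^j\in\mathcal F(D,r,i)$ with $R(p^j,a)<4^{-i}$. Let $C_j=(p^j,E',\tau)$ be the corresponding cell (16). Since $E'\subseteq G_i$, we have $\delta(a,E')\ge2^{-i}$. Lemma 3.1(i) gives a pair in $[p^j]_{E'}$ which has zero residual at $a$ and whose distance from $p^j$ is less than $4^{-i}/2^{-i}<\tau$. Thus $a\in W(C_j)$.

The diameters of the cells $C_j$ tend to zero. By completeness they have a common point $p^\infty$. It lies in $C_0$ and satisfies (13). Each $C_j$ contains a pair with zero residual at $a$, so $R(p^\infty,a)=0$.

*Step 5. Injectivity for $m=1$.* Let $\{\varphi_n\}$ be dense in $X^*$ and put

$$T_j=\{x:\|x\|\le1,\ \max_{n\le j}|\langle\varphi_n,x\rangle|\ge1/j\}.$$

These sets are weakly compact, do not contain $0$, and cover the unit sphere.

At stage $j$ of Step 4, Lemma 3.1(ii) with $z=a_1$ allows us to take $p'=(B',y')$ regular. Since $B'$ is compact and injective, there is $\beta>0$ with $\|B'x\|\ge\beta$ on $T_j$. Choose the subcell $D$ so that $3\tau<\beta$. Every point of $C_j$ is within $3\tau$ of $p'$, so the operator in $p^\infty$ does not vanish at any point of $T_j$. As this holds for all $j$, that operator is injective. $\square$

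**3.3** We now apply the theorem to a Galerkin method.

**Corollary.** *Let $V\subseteq\Omega$, let the sets $V_l\subseteq V$ and $\Sigma_j\subseteq V$ be as in Theorem 3.2, and let $U_j\supseteq\Sigma_j$ be weakly open. Put $\mathcal C=\mathcal L_1(V)$ if $m=1$, and $\mathcal C=\mathcal L(V)$ if $m=2$. If a Galerkin method $\{M_k\}$ on $\mathcal C$ solves $\mathcal L_1(V)$ weakly, then there are $P\in\mathcal C$ and integers $k_j\ge j$ such that $M_{k_j}(P)\in U_j$ for all $j$.*

**Proof.** Let $p$ be regular, with $\|p\|<1$ and root $z\in\Sigma_j$. Then $M_k(P(p))\rightharpoonup z$, so $M_k(P(p))\in U_j$ for some $k=k(j,p)\ge j$. By (5), there is a finite dimensional subspace $E_j(p)$ such that $M_k(P')\in U_j$ for every $P'\in\mathcal C$ having the same section on $E_j(p)$ as $P(p)$. Apply Theorem 3.2, and take $P=P(p^\infty)$ and $k_j=k(j,p^j)$. $\square$

## 4. ADMISSIBLE A PRIORI SETS AND APPLICATIONS TO CONVEX OPTIMIZATION

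**4.1** We can now prove the main result. In finite dimensions every set is small, so in proving necessity we may always assume that $\dim X=\infty$.

**Theorem.** *For any $V\subseteq\Omega$ the following statements are equivalent:*

*(a) $V$ is small;*

*(b) the method (8), with suitable parameters fixed in advance, solves $\mathcal P(V)$ strongly;*

*(c) some Galerkin method solves $\mathcal L(V)$ weakly.*

**Proof.** Corollary 2.4 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c) and suppose that $V$ is not small.

By the Lindelöf property, the points of $V$ having a neighborhood whose intersection with $V$ is small form a small set. Hence there are two distinct points $x_1,x_2\in V$ having no such neighborhood. Choose $\varphi\in X^*$ and numbers $s_1,s_2$ with

$$\langle\varphi,x_1\rangle<s_1<s_2<\langle\varphi,x_2\rangle .$$

Put $O_1=\{\varphi<s_1\}$ and $O_2=\{\varphi>s_2\}$. Let $V_l$ be the intersection of $V$ with a ball centered at $x_l$ and contained in $O_l$. The sets $V_l$ are bounded and not small.

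Every point $x$ of the weak closure of $V_l$ is accessible from $V_l$. Indeed, take $z^n\in V_l$ with $z^n\rightharpoonup x$. Then $B(z^n-x)\to0$, while $\liminf_n\operatorname{dist}(z^n,E)\ge\operatorname{dist}(x,E)>0$ if $x\notin E$.

Apply Corollary 3.3 with $m=2$, taking $(\Sigma_j,U_j)=(V_1,O_1)$ for odd $j$ and $(\Sigma_j,U_j)=(V_2,O_2)$ for even $j$. We obtain $P\in\mathcal L(V)$ for which $\langle\varphi,M_k(P)\rangle$ is below $s_1$ infinitely often and above $s_2$ infinitely often. This contradicts (c). $\square$

**4.2** Uniqueness of the solution allows larger a priori sets. We use the following observation: if $u^n$ are unit vectors, $u^n\rightharpoonup0$, and $E$ is finite dimensional, then

$$\liminf_n\operatorname{dist}(u^n,E)\ge\tfrac12. \tag{18}$$

Indeed, along a subsequence realizing the lower limit $d$, we may assume that the nearest points in $E$ converge to some $e$. Then $d\ge\|e\|$ by weak lower semicontinuity, and $d\ge1-\|e\|$ by the triangle inequality.

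**Theorem.** *For any $V\subseteq\Omega$ the following statements are equivalent:*

*(a) the set $V^e$ defined by (3) is small;*

*(b) some Galerkin method solves $\mathcal P_1(V)$ strongly;*

*(c) some Galerkin method solves $\mathcal L_1(V)$ strongly.*

**Proof.** If (a) holds and $V\ne\emptyset$, choose the compact sets in Subsection 2.5 so that they cover $V^e$. Proposition 2.5(i) gives (b), and (b) implies (c).

Assume (c) and suppose that $V^e$ is not small. For $c>0$, let $Z_c$ be the set of points $x\in X$ with the following property: for every $B\in\mathcal H$, every finite dimensional $E$ and every $\gamma>0$, some $z\in V$ satisfies both (12) and $\operatorname{dist}(z,E)\ge c$.

The set $Z_c$ is weakly sequentially closed. To see this, let $x^n\in Z_c$ and $x^n\rightharpoonup x$. Choose $n$ with $\|B(x^n-x)\|<\gamma c/2$, and use the property of $x^n$ with $\gamma/2$.

Next, let $x\in V^e$ and let $\{z^k\}$ be as in (3). Applying (18) to $E+\mathbb Rx$ gives $\operatorname{dist}(z^k,E)\ge\|z^k-x\|/3$ for large $k$. Compactness of $B$ gives $\|B(z^k-x)\|/\|z^k-x\|\to0$. Hence $x\in Z_c$ whenever $3c\le\inf_k\|z^k-x\|$, and so $V^e\subseteq\bigcup_nZ_{1/n}$.

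It follows that, for some $c>0$, there is a bounded set $V_1\subseteq V^e\cap Z_c$ which is not small. Its weak closure lies in $Z_c$, since the weak topology is metrizable on bounded sets. Let $X_1\subseteq X_2\subseteq\cdots$ be finite dimensional subspaces with dense union, and put

$$\Sigma_j=\{z\in V:\operatorname{dist}(z,X_j)\ge c\},\qquad U_j=\{x:\operatorname{dist}(x,X_j)>c/2\}.$$

The sets $U_j$ are weakly open. Applying the definition of $Z_c$ to $E+X_j$ shows that every point of $Z_c$ is accessible from $\Sigma_j$.

Corollary 3.3 with $m=1$ gives $P\in\mathcal L_1(V)$ and $k_j\ge j$ such that $\operatorname{dist}(M_{k_j}(P),X_j)>c/2$ for all $j$. These distances would tend to zero if $\{M_k(P)\}$ converged strongly. This contradicts (c). $\square$

**4.3** For weak convergence to a unique solution, the only obstruction is that the iterates may be unbounded.

**Theorem.** *For any $V\subseteq\Omega$ the following statements are equivalent:*

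*(a) $V$ is small or contains no sequence satisfying (4);*

*(b) some Galerkin method solves $\mathcal P_1(V)$ weakly;*

*(c) some Galerkin method solves $\mathcal L_1(V)$ weakly.*

**Proof.** Corollary 2.4 and Proposition 2.5(ii) give (a)$\Rightarrow$(b), and (b) implies (c).

Assume (c), and suppose that $V$ is not small and contains a sequence $\{z^k\}$ satisfying (4). Choose a bounded set $V_1\subseteq V$ which is not small. Put $U_j=\{x:\|x\|>j\}$, which is weakly open, and $\Sigma_j=V\cap U_j$. For all $x\in X$ and $B\in\mathcal H$ we have $\|B(z^k-x)\|/\|z^k\|\to0$. Together with (18), this shows that every point of $X$ is accessible from every $\Sigma_j$.

Corollary 3.3 with $m=1$ gives $P\in\mathcal L_1(V)$ for which $\{M_k(P)\}$ is unbounded. This contradicts (c). $\square$

The three criteria are different. Let $\Omega=X$ be infinite dimensional.

- The closed unit ball satisfies the criterion of Theorem 4.3. It fails that of Theorem 4.2, because $V^e$ contains the open ball.
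- The unit sphere has $V^e=\emptyset$ by the Kadec-Klee property, so it satisfies the criterion of Theorem 4.2. It fails that of Theorem 4.1.
- The union of the spheres of radii $1$ and $2$ fails the criterion of Theorem 4.2, because $V^e$ contains the smaller sphere.

Thus knowing the norm of a unique solution permits strong convergence, while knowing only that this norm is $1$ or $2$ does not.

**4.4** We return to the finite dimensional reduction discussed in the Introduction. Recall that $\Omega$ is *boundedly compact* if its closed bounded subsets are compact.

**Corollary.** *If some Galerkin method converges weakly to a solution of every consistent quadratic program (6), then $\Omega$ is boundedly compact. Conversely, if $\Omega$ is boundedly compact, there is a sequence $\{\alpha_k\}$ for which (2) converges strongly to the minimal norm solution of every consistent problem (1).*

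**Proof.** In the first case $\Omega$ is small by Theorem 4.1. By Baire's theorem, some $x_0\in\Omega$ has a compact neighborhood relative to $\Omega$. By convexity, any bounded subset of $\Omega$ is mapped into this neighborhood by a homothety with center $x_0$ and sufficiently small positive ratio. Hence it is relatively compact. The converse is Corollary 2.4(ii) with $V=\Omega$. $\square$

**4.5** In unconstrained problems, a priori information usually states that the solution belongs to a smoother space. The next result shows that the customary compactness of the embedding is necessary. It also shows that failure is typical when nothing is known.

**Corollary.** *Let $\Omega=X$ be infinite dimensional.*

*(i) Let $Y$ be a Banach space continuously embedded in $X$. Some Galerkin method solves $\mathcal L_1(Y)$ weakly if and only if the embedding is compact. In that case (8), with suitable parameters, solves $\mathcal P(Y)$ strongly.*

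*(ii) For every Galerkin method on $\mathcal L(X)$ there is a small, hence meager, set such that each point outside it solves a problem in $\mathcal L(X)$ on which the method does not converge weakly to any solution.*

**Proof.** (i) If the embedding is compact, then $Y$ is small and Theorem 4.1 applies. For the converse we may assume that $\dim Y=\infty$. Choose $z^k\in Y$ with $\|z^k\|=k$, annihilated by the first $k$ terms of a dense sequence in $X^*$. These vectors satisfy (4), so $Y$ is small by Theorem 4.3. By Baire's theorem in $Y$, some ball of $Y$ lies in a compact subset of $X$. Thus the embedding is compact.

(ii) Let $V$ be the set of points $x$ such that the method solves $\mathcal L(\{x\})$ weakly. Then the method solves $\mathcal L(V)$ weakly, so $V$ is small by Theorem 4.1. $\square$

**4.6** We close with two observations on the scope of the results.

First, they extend to randomized methods in the following sense. Let $M_k(P)$ be $X$-valued random variables on a common probability space. Replace (5) by

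$$\operatorname{Prob}\{\|M_k(P')-M_k(P)\|\ge\varepsilon\}<\varepsilon,$$

and understand convergence almost surely. In the proof of Corollary 3.3, choose $k\ge j$ such that $M_k(P(p))\in U_j$ with probability greater than $1-2^{-j}$. For sufficiently small $\varepsilon$, this point is at distance more than $\varepsilon$ from $X\setminus U_j$ with probability greater than $1-2^{-j}+\varepsilon$. Let $E_j(p)$ be the subspace corresponding to this $\varepsilon$. Theorem 3.2 then gives one deterministic problem $P$ with $\operatorname{Prob}\{M_{k_j}(P)\notin U_j\}<2^{-j}$ for all $j$. By the Borel-Cantelli lemma, almost surely $M_{k_j}(P)\in U_j$ for all large $j$. This is all that the necessity proofs in Theorems 4.1–4.3 use.

Second, the restriction to sections is essential. Let $\Omega=X$ be a Hilbert space, let $A$ be single valued and continuous, and suppose that the full residual norm $\|Ax+\alpha x-f\|$ can also be evaluated. For fixed $\alpha>0$, the Galerkin solutions of the strongly monotone equation $Ax+\alpha x=f$ converge strongly to its solution. One can therefore refine the subspace until the residual is at most $\alpha^2$. The resulting point is within $\alpha$ of $(A+\alpha I)^{-1}f$. As $\alpha\to0$, these points converge to the minimal norm solution whenever a solution exists. By Theorem 4.1, in infinite dimensions no rule based on sections alone can give the same guarantee.
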